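\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sh}{sh}

\title{\bf Exact size asymptotics \\ for quantized neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Leonardi and Spallanzani proved that a $\Lambda$-Lipschitz function on $[0,S]^d$ can be approximated uniformly within $\eps$ by a network with ternary weights, Heaviside activations and $(2d+2)\lceil\sqrt d\,T\rceil^d$ neurons, where $T=\Lambda S/\eps$.
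We determine the optimal size of such networks up to a factor $1+o(1)$ as $T\to\infty$.
First, for weights with $K$ levels including $-1,0,1$, we show that the least number of neurons is asymptotic to $2\sqrt{h_d/\log K}\;T^{d/2}$ if $d\ge3$, and that the least number of non-zero weights is asymptotic to $h_dT^d/(d\log T)$ if $d\geq 2$.
Here $h_d$ is the leading constant in the metric entropy of the Lipschitz class.
These formulas are the two ends of a trade-off curve, which we find exactly: five layers attain it, and no depth does better.
Then we show that $h_d$ equals the optimal centre density of sphere packings in $\R^d$, up to a factor polynomial in $d$.
\end{abstract}

\section{Introduction}

Quantized neural networks (QNNs) use weights from a small alphabet and activations with few values, so that they can run on devices with little memory and power.
Two numbers govern their cost: the number of neurons, and the number of non-zero weights, which we call \textit{synapses}.
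It is natural to ask how small these can be for a given accuracy, and how much is gained by enlarging the alphabet.

Leonardi and Spallanzani \cite[Theorem 3.2]{LS}, following \cite{SCLBB}, gave a first answer.
Every $\Lambda$-Lipschitz function on $[0,S]^d$ is within $\eps$, in the uniform norm, of a three-layer network whose hidden layers have weights in $\{-1,0,1\}$, real biases and Heaviside activations.
The number of neurons is at most
\begin{equation}\label{eq:source}
(2d+2)\big\lceil\sqrt d\,T\big\rceil^d,\qquad T\coloneqq\Lambda S/\eps ,
\end{equation}
and the number of synapses is also of order $T^d$.

Better orders of magnitude are now known in related models.
For Heaviside networks with real weights, width $n$ and depth $L$, Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS} place the optimal error between $n^{-1}$ and $n^{-1/d}$.
After adding skip connections they obtain $(Ln^2)^{-1/d}$ up to logarithms.
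Quantized weights combined with real-valued activations are studied in \cite{GL,Bek,OSB}; in particular, Ou, Schenkel and B\"olcskei \cite{OSB} identify when ReLU networks use the optimal order of memory.
Li, Shen, Yang and Zhang \cite{LSYZ} use a specially designed continuous activation to reach the optimal order $(n^2B)^{-1/d}$ in $L^p$, $p<\infty$, with $B$ bits per parameter and fixed depth.
These results leave at least a constant factor undetermined, so they do not distinguish, for instance, ternary weights from four-bit weights.

Here we keep the class of networks and the norm of \cite{LS}, and we leave no such factor.
Let the weights have $K$ levels, let $\psi$ be the $K$-ary entropy function (see \eqref{eq:psi}), and let $h_dT^d$ be the leading term of the metric entropy of the Lipschitz class.
For $d\geq3$ and $N\le W$, we prove that the boundary between the budgets of $N$ neurons and $W$ synapses that suffice and those that do not is asymptotically
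\begin{equation}\label{eq:law}
\frac{N^2}{4}\,\psi\Big(\frac{4W}{N^2}\Big)=h_d\,T^d .
\end{equation}
The same holds for $d=2$ when $N/T\to\infty$.
In particular, for ternary weights and $d\ge3$, the bound \eqref{eq:source} can be replaced by
\begin{equation*}
\big(2+o(1)\big)\sqrt{h_d/\log 3}\;\,T^{d/2},
\end{equation*}
and the constant cannot be lowered.
Our networks have five layers.
Some increase in depth is unavoidable, because three layers do not even reach the exponent $d/2$ (Remark~\ref{rmk:three}).

The closest precedents for results of this precision concern Boolean functions.
They include the work of Nechiporuk \cite{Nec} and Lupanov \cite{Lup72} on threshold circuits, and that of Sergeev \cite{Ser} on bounded-depth circuits of unbounded fan-in.
From this tradition we take the counting method, the storage of a table in the connections between two layers, and Lupanov's principle of local coding \cite{Lup65}.
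Gashkov \cite{Gas} studied the approximation of Lipschitz functions by circuits over continuous bases.
A difficulty specific to QNNs is that a weight holds $\log_2K$ bits, while the neuron reading it returns only one.
We overcome it with the random colouring technique known from the Blackwell broadcast channel \cite{Gel} and from write-once memories \cite{RS,Hee}.

\bigskip
The material is arranged in the following way.
\begin{itemize}
\item Section~\ref{sec:notation} defines the networks and the two sides of \eqref{eq:law}.
\item In Section~\ref{sec:upper} we construct five-layer QNNs for the budgets above the curve \eqref{eq:law} (Theorem~\ref{th:upper}).
\item In Section~\ref{sec:lower} we exclude the budgets below the curve at every depth (Theorem~\ref{th:lower}), and deduce the optimal numbers of neurons and synapses (Corollary~\ref{cor:main}).
\item In Section~\ref{sec:dimension} we compare $h_d$ with the density of sphere packings (Theorem~\ref{th:packing}).
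\end{itemize}

\section{Notation and definitions}\label{sec:notation}

Logarithms are natural, $[n]\coloneqq\{1,\dots,n\}$, distances in $\R^d$ are Euclidean, and $\|\cdot\|_\infty$ is the supremum over all points of the domain.
Asymptotic notation refers to $T\to\infty$, possibly along a sequence.
Implicit constants may depend on $d$, on the weight alphabet and on auxiliary parameters that have been fixed, but never on the target function.

\subsection{Quantized neural networks}
Fix a \textbf{quantization set} $Q=\{q_1<\dots<q_K\}\subset\R$ containing $-1,0,1$.
The setting of \eqref{eq:source} is $K=3$.
Let $H=H^+$ and $H^-$ be the characteristic functions of $[0,\infty)$ and $(0,\infty)$.
A \textbf{QNN with $L\ge2$ layers} is a map $\Phi=\varphi^L\circ\dots\circ\varphi^1:\R^d\to\R$, where $n_0=d$,
\begin{equation*}
\varphi^\ell(\x)=\bm\sigma^\ell(\x\W^\ell+\mathbf b^\ell),\qquad \W^\ell\in Q^{n_{\ell-1}\times n_\ell},\quad \mathbf b^\ell\in\R^{n_\ell}\qquad(\ell<L),
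\end{equation*}
and $\bm\sigma^\ell$ applies $H^+$ or $H^-$ to each component.
The last layer $\varphi^L(\x)=\x\W^L+b^L$ has arbitrary real coefficients.
(It can be made linear, as in \cite{LS}, by adding one constant neuron.)
The network has $n_1+\dots+n_{L-1}$ \textbf{neurons}.
Its \textbf{synapses} are the non-zero entries of $\W^1,\dots,\W^L$.

Let $\Lip_\Lambda([0,S]^d)$ be the class of real functions on the cube with Lipschitz constant at most $\Lambda$.
A budget $(N,W)$ is \textbf{sufficient} if for each $f$ in this class there is a QNN $\Phi$ with at most $N$ neurons, at most $W$ synapses, and $\|\Phi-f\|_\infty<\eps$.
The depth and the widths may depend on $f$.
A dilation of the input can be absorbed in $\mathbf b^1$, and a dilation of the output in $\varphi^L$.
Hence sufficiency depends on $\Lambda,S,\eps$ only through $T=\Lambda S/\eps$.

Neurons without outgoing synapses can be deleted; if this empties a layer, the network is constant and one neuron is enough.
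It is therefore no restriction to consider only real budgets with $1\le N\le W$.

\subsection{Entropy of Lipschitz functions}
Let $\F_T$ be the set of $1$-Lipschitz functions on $[0,T]^d$ that vanish at the origin.
Let $\Ent(T)$ be the logarithm of the least number of closed $\|\cdot\|_\infty$-balls of radius $1$, centred at arbitrary bounded functions, that cover $\F_T$.
It is finite by compactness, and non-decreasing because Lipschitz functions can be extended.
By scaling, the same quantity for balls of radius $r$ is $\Ent(T/r)$.

Let $P(T)$ be the largest size of a subset of $[0,T]^d$ with mutual distances at least $2$.
The limit $\Delta_d\coloneqq\lim P(T)/T^d>0$ is the optimal \textbf{centre density} of sphere packings, that is, the largest number of disjoint unit balls per unit volume.

Kolmogorov and Tikhomirov \cite{KT} showed that $\Ent(T)$ has order $T^d$.
We need the following refinement, a routine subadditivity argument for which we claim no novelty.

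\begin{lem}\label{lem:entropy}
The limit $h_d\coloneqq\lim_{T\to\infty}\Ent(T)/T^d$ exists, and $\Delta_d\log2\le h_d<\infty$.
\end{lem}
\begin{proof}
Fix $R,\delta>0$ and divide $[0,kR]^d$ into $k^d$ cubes of side $R$.
For $f\in\F_{kR}$ and the lower corner $\vv$ of each cube, record $\lfloor f(\vv)/\delta\rfloor$ and a ball of an optimal cover of $\F_R$ that contains $f(\vv+\cdot)-f(\vv)$.
These data determine $f$ within $1+\delta$.
The integer at the origin is $0$, and the integer at one corner leaves at most $2R/\delta+3$ possibilities at an adjacent corner.
Thus $\Ent(kR/(1+\delta))\le k^d\big(\Ent(R)+\log(2R/\delta+3)\big)$, and by monotonicity
\begin{equation*}
\limsup_{T\to\infty}\frac{\Ent(T)}{T^d}\le(1+\delta)^d\,\frac{\Ent(R)+\log(2R/\delta+3)}{R^d}.
\end{equation*}
Taking the lower limit as $R\to\infty$, and then $\delta\to0$, shows that the limit exists and is finite.

For $r>1$, take $P(T/r)$ points of $[0,T]^d$ with mutual distances at least $2r$.
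At most one of them has norm less than $r$; discard it.
Every assignment of values $\pm r$ to the others extends to an element of $\F_T$, and no unit ball contains two of these extensions.
So $\Ent(T)\ge(P(T/r)-1)\log2$.
Let $T\to\infty$ and then $r\to1$.
\end{proof}

\subsection{Capacity of a budget}
Define
\begin{equation}\label{eq:psi}
\psi(p)\coloneqq
\begin{cases}
p\log(K-1)-p\log p-(1-p)\log(1-p), & 0\le p\le1-1/K,\\
\log K, & p\ge1-1/K.
\end{cases}
\end{equation}
The \textbf{capacity} of the budget $(N,W)$ is
\begin{equation*}
C(N,W)\coloneqq\frac{N^2}{4}\,\psi\Big(\frac{4W}{N^2}\Big).
\end{equation*}
The function $\psi$ is continuous, concave and non-decreasing, with $\psi(0)=0$, so $C$ is non-decreasing in both variables.
By the usual bound for Hamming balls, at most $e^{n\psi(W/n)}$ vectors of $Q^n$ have $W$ or fewer non-zero entries.
If $n\le N^2/4$, this number is at most $e^{C(N,W)}$.
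Finally, \eqref{eq:psi} gives
\begin{equation}\label{eq:Cbounds}
W\log\frac{N^2}{4W}\le C(N,W)\le W\log\frac{KN^2}{W},
\end{equation}
where the first inequality always holds and the second holds when $4W/N^2\le1-1/K$.

\section{Five-layer QNNs attain the entropy bound}\label{sec:upper}

We shall cut the cube into small blocks, describe the target on each block by a symbol from a nearly optimal dictionary, and store these symbols in the matrix $\W^3$.
The storage must waste almost nothing, and each symbol must be recoverable by comparing a few weights with a single threshold.

\begin{dfn}[Threshold code]
A \textbf{threshold code} over $[M]$, of length $m$ and with $\kappa\ge1$ slots, consists of a map $E:[M]^\kappa\to Q^m$ and thresholds $\theta_1,\dots,\theta_\kappa\in Q$ with the following property.
For each $t\in[\kappa]$, the set
\begin{equation*}
Y_t(z)\coloneqq\{j\in[m]: E(z)_j\ge\theta_t\}
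\end{equation*}
determines $z_t$, and its cardinality does not depend on $z$.
We write $s$ for the largest number of non-zero entries of a word $E(z)$, and we set
\begin{equation*}
\mathcal Y_t\coloneqq\{Y_t(z):z\in[M]^\kappa\},\qquad D\coloneqq\sum_{t=1}^\kappa\sum_{Y\in\mathcal Y_t}(1+|Y|).
\end{equation*}
\end{dfn}

The first case in the next proof is the colouring argument from the theory of write-once memories \cite{RS,Hee}.

\begin{lem}\label{lem:code}
Let $M=M(T)\ge2$ satisfy $\log M=O(\sqrt{\log T})$, and let $p=p(T)\in[T^{-d},1-1/K]$ converge as $T\to\infty$.
For large $T$ there is a threshold code over $[M]$ with
\begin{equation*}
s\le pm,\qquad \kappa\log M\ge(1-o(1))\,m\,\psi(p),
\end{equation*}
and with $\kappa\le T^{o(1)}$, $m\le T^{o(1)}/p$ and $D\le mT^{o(1)}$.
\end{lem}
\begin{proof}
Put $\lambda\coloneqq(\log T)^{3/4}$, so that $\log M=o(\lambda)$ and $e^\lambda=T^{o(1)}$.

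\textit{Case 1: $\lim p>0$.}
Let $m\coloneqq\lceil\lambda\rceil$.
Give each level $q_k\ne0$ the multiplicity $m_k\coloneqq\lfloor pm/(K-1)\rfloor$, and give the level $0$ the multiplicity that makes $\sum_km_k=m$.
Set $u_k\coloneqq m_k+\dots+m_K$ and, for $k=2,\dots,K$,
\begin{equation*}
A_k\coloneqq\binom{u_{k-1}}{u_k},\qquad \kappa_k\coloneqq\max\Big\{0,\Big\lfloor\log_M\frac{A_k}{2m}\Big\rfloor\Big\}.
\end{equation*}
The $u_k$-element subsets of $[m]$ can be coloured by the elements of $[M]^{\kappa_k}$ so that every $u_{k-1}$-element subset of $[m]$ contains sets of all colours.
This is trivial if $\kappa_k=0$.
Otherwise a uniformly random colouring fails with probability at most
\begin{equation*}
2^mM^{\kappa_k}\exp(-A_k/M^{\kappa_k})\le4^me^{-2m}<1.
\end{equation*}

Let $\kappa\coloneqq\sum_k\kappa_k$ and split $z\in[M]^\kappa$ into strings $z^{(k)}\in[M]^{\kappa_k}$.
Choose successively sets $[m]=U_1\supseteq U_2\supseteq\dots\supseteq U_K$ such that $U_k$ has size $u_k$ and colour $z^{(k)}$.
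Put $E(z)_j\coloneqq q_k$ for $j\in U_k\setminus U_{k+1}$, where $U_{K+1}=\emptyset$.
For a slot $t$ of the string $z^{(k)}$, put $\theta_t\coloneqq q_k$.
Then $Y_t(z)=U_k$, so this is a threshold code, and $s\le pm$.
Since $\prod_kA_k=m!/\prod_km_k!$, Stirling's formula gives
\begin{equation*}
\kappa\log M\ge\sum_k\log A_k-K\log(2mM)=m\psi(p)-o(m),
\end{equation*}
and $\psi(p)$ is bounded away from $0$.
Finally, $\kappa=O(m)$ and $D\le\kappa2^m(m+1)=T^{o(1)}$.

\textit{Case 2: $p\to0$.}
Let $r\coloneqq\lceil1/p\rceil$, $s\coloneqq\lceil\lambda/\log r\rceil$, $m\coloneqq rs$ and $\kappa\coloneqq\lfloor s\log r/\log M\rfloor$.
There are $r^s\ge M^\kappa$ words obtained by concatenating $s$ coordinate vectors of $\R^r$.
Let $E$ be any injection into these words, and let every $\theta_t$ be $1$.
Then $Y_t(z)$ has $s\le pm$ elements and determines $z$.
As $s\log r\ge\lambda$,
\begin{equation*}
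\kappa\log M\sim s\log r=m\,\frac{\log r}{r}\sim m\psi(p).
\end{equation*}
The other bounds follow from $s\le\lambda+1$, $r^s\le re^\lambda$, $\kappa=O(\log T)$ and $D\le\kappa r^s(s+1)$.
\end{proof}

We now build the network that reads such a code.
Let $\tau,\delta>0$, let $J,V\ge1$ be integers, and put $R\coloneqq J\tau$.
Tile the orthant $[0,\infty)^d$ by the grid translates of $[0,\tau)^d$, called \textbf{cells}, and by those of $[0,R)^d$, called \textbf{blocks}.
A \textbf{dictionary} is a list of functions $F_1,\dots,F_M:[0,R)^d\to\delta\cdot\{-V,\dots,V\}$ that are constant on cells.
A \textbf{mosaic} is a function on the orthant that coincides on each block with a translate of some $F_i$.
We call $i$ the \textbf{symbol} of the block.

\begin{lem}\label{lem:lookup}
Fix $T>0$, an integer $a\ge1$, a dictionary and a threshold code over $[M]$, and set
\begin{equation*}
b\coloneqq\Big(\Big\lfloor\frac{T}{a\kappa R}\Big\rfloor+1\Big)\Big(\Big\lfloor\frac{T}{aR}\Big\rfloor+1\Big)^{d-1},\qquad \nu\coloneqq\Big\lfloor\frac T\tau\Big\rfloor+1 .
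\end{equation*}
Every mosaic coincides on $[0,T]^d$ with a five-layer QNN having at most
\begin{align}
b+ma^d&+O\big(\nu+a+VJ^dD\big)&&\text{neurons},\label{eq:neurons}\\
sba^d&+O\big(b+\kappa J^d\nu+(\kappa m+VJ^dD)a^d\big)&&\text{synapses}.\label{eq:synapses}
\end{align}
The implicit constants depend only on $d$ and $Q$.
The output weights lie in $\{-\delta,0,\delta\}$, and only $\W^3$ depends on the mosaic.
\end{lem}
\begin{proof}
Group the blocks into \textit{bricks} of $\kappa\times1\times\dots\times1$ blocks, and the bricks into \textit{boxes} of $a\times\dots\times a$ bricks.
Exactly $b$ boxes meet $[0,T]^d$.
For $\x\in[0,T]^d$, let $B(\x)$ be its box, $g(\x)\in[a]^d$ the position of its brick in the box, and $u(\x)$ the position of its cell in the brick.
There are $\kappa J^d$ values of $u(\x)$, and each determines the position $t(\x)\in[\kappa]$ of the block in the brick.
Let $z^{B,g}\in[M]^\kappa$ list the symbols of the brick at position $g$ in the box $B$.

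\textit{Layer 1} consists of the $d\nu$ neurons $H(x_i-k\tau)$, with $i\in[d]$ and $0\le k<\nu$.
If $A\subseteq[0,\infty)$ is a union of intervals $[k\tau,(k+1)\tau)$, then for $0\le x_i\le T$
\begin{equation*}
\chi_A(x_i)=\sum_{k=0}^{\nu-1}\big(\chi_A(k\tau)-\chi_A((k-1)\tau)\big)H(x_i-k\tau).
\end{equation*}
The coefficients are ternary and vanish unless $k\tau\in\partial A$.
Hence $\chi_A(x_i)=H(\chi_A(x_i)-1)$ is computed by one neuron of the next layer.
So is the characteristic function $H(\sum_i\chi_{A_i}(x_i)-d)$ of a product of such sets.

\textit{Layer 2.}
Let $c\coloneqq\lfloor q_K-q_1\rfloor+1$.
We use the following neurons.
\begin{itemize}
\item The characteristic functions $\chi_B$ of the $b$ boxes, with at most $2d$ synapses each.
\item For $i\in[d]$ and $k\in[a]$, $c$ copies of the characteristic function $\gamma_{i,k}$ of $\{g_i(\x)=k\}$.
For fixed $i$, a grid point is a boundary point for at most two values of $k$.
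So these neurons have at most $2cd\nu$ synapses in total.
\item The characteristic functions $\zeta_t$ of $\{t(\x)\ne t\}$ and $\pi_u$ of $\{u(\x)=u\}$.
These are at most $2\kappa J^d$ neurons, with at most $d\nu$ synapses each.
\end{itemize}

\textit{Layer 3} contains a copy $H(\pi_u-1)$ of each $\pi_u$ and, for $g\in[a]^d$ and $j\in[m]$, the neuron
\begin{equation*}
\mu_{g,j}\coloneqq H\Big(\sum_BE(z^{B,g})_j\,\chi_B+\sum_{t=1}^\kappa\theta_t(\zeta_t-1)+c\sum_{i=1}^d(\gamma_{i,g_i}-1)\Big).
\end{equation*}
The factor $c$ is realised by giving weight $1$ to each copy, so all the weights lie in $Q$.
The argument of $H$ equals
\begin{equation*}
E(z^{B(\x),g})_j-\theta_{t(\x)}-c\,\#\{i:g_i\ne g_i(\x)\},
\end{equation*}
which is negative if $g\ne g(\x)$.
Therefore $\sum_g\mu_{g,j}(\x)$ is $1$ if $j$ belongs to
\begin{equation*}
Y(\x)\coloneqq Y_{t(\x)}\big(z^{B(\x),g(\x)}\big),
\end{equation*}
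and is $0$ otherwise.
This layer has at most $sba^d+(\kappa+cd)ma^d+\kappa J^d$ synapses.

\textit{Layers 4 and 5.}
For each cell position $u$, with block position $t$, and each $Y\in\mathcal Y_t$, form the neuron
\begin{equation*}
H\Big(\pi_u-1+\sum_{j\in Y}\Big(\sum_g\mu_{g,j}-1\Big)\Big).
\end{equation*}
It has $1+|Y|a^d$ synapses, and it fires exactly when $u(\x)=u$ and $Y\subseteq Y(\x)$.
All members of $\mathcal Y_t$ have the same size, so this inclusion is an equality.
Thus exactly one pair $(u,Y)$ fires at $\x$.
The pair determines the symbol of the block of $\x$ and the cell within that block, and hence the value $v\delta$ of the mosaic at $\x$, where $v=v(u,Y)\in\{-V,\dots,V\}$.
Take $\max\{1,|v|\}$ copies of the neuron, each with output weight $\delta\operatorname{sign}(v)$.
The output is then the mosaic.
Layer 4 has at most $VJ^dD$ neurons and $VJ^dDa^d$ incoming synapses.

Adding up and using $\kappa\le D$ gives \eqref{eq:neurons} and \eqref{eq:synapses}.
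\end{proof}

\begin{thm}[Approximation at capacity]\label{th:upper}
Let $d\ge2$, let $T=\Lambda S/\eps\to\infty$, and let $1\le N\le W$ depend on $T$ in such a way that
\begin{equation*}
\liminf\frac{C(N,W)}{T^d}>h_d .
\end{equation*}
If $d=2$, assume also that $N/T\to\infty$.

Then, for all large $T$ and every $f\in\Lip_\Lambda([0,S]^d)$, there is a five-layer QNN $\Phi$ with at most $N$ neurons and at most $W$ synapses such that $\|\Phi-f\|_\infty<\eps$.
Its output weights are ternary up to a common factor, and only $\W^3$ and the output bias depend on $f$.
\end{thm}
\begin{proof}
Write $h=h_d$.
Since $C(N,W)\le\frac14N^2\log K$, we have $N/T\to\infty$ for $d\ge3$ as well.
It is enough to show that every sequence of values $T\to\infty$ has a subsequence along which the conclusion holds.
There are four steps:
\begin{enumerate}
\item we reduce the budget to a convenient range;
\item we compute a coarse approximation $f_0$ of $f$ at negligible cost;
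\item we approximate $f-f_0$ by a mosaic with a nearly optimal dictionary;
\item we compute this mosaic within the budget.
\end{enumerate}

\textit{Step 1.}
Fix $\eta>0$ such that $C(N,W)\ge(1+3\eta)hT^d$ for large $T$.
By \eqref{eq:Cbounds}, $C(N,W)\le C(W,W)\le W\log(KW)$, so for large $T$
\begin{equation*}
W\ge W_0\coloneqq\frac{(1+2\eta)hT^d}{d\log T}.
\end{equation*}
Fix $\beta\in(0,1)$ with $(1+2\eta)(1-2\beta/d)\ge1+\eta$.
As $4W_0\le T^d$, \eqref{eq:Cbounds} gives
\begin{equation*}
C(T^{d-\beta},W)\ge C(T^{d-\beta},W_0)\ge W_0(d-2\beta)\log T\ge(1+\eta)hT^d.
\end{equation*}
Replace $N$ by $\min\{N,T^{d-\beta}\}$, which preserves $N/T\to\infty$.
Then lower $W$ to the least value for which
\begin{equation}\label{eq:tight}
C(N,W)=\frac{N^2}{4}\psi(p)=(1+\eta)hT^d,\qquad p\coloneqq\frac{4W}{N^2}.
\end{equation}
By minimality $p\le1-1/K$.
Since $C(N,1)=O(\log T)$, we have $W\ge1$, and \eqref{eq:Cbounds} gives $C(N,W)\le W\log(KT^{2d})$.
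Consequently
\begin{equation}\label{eq:range}
T^{d/2}=O(N),\qquad \frac{T^d}{\log T}=O(W),\qquad \frac NW\le T^{-\beta+o(1)},\qquad \frac1p\le NT^{-\beta+o(1)}.
\end{equation}
In particular $p\ge T^{-d}$.
Passing to a subsequence, we assume that $p$ converges.

Fix $\alpha,\delta\in(0,1)$ such that $\xi\coloneqq1+(\sqrt d+3)\delta$ satisfies
\begin{equation}\label{eq:slack}
\xi^d<\alpha^2(1+\eta),
\end{equation}
and put $T'\coloneqq\xi T$.
After scaling and moving $f(0)$ into the output bias, the task is to approximate a given $f\in\F_{T'}$ with error less than $\xi$.
Extend $f$ to $\R^d$ by composing it with the nearest-point projection onto $[0,T']^d$.
It remains $1$-Lipschitz and bounded by $\sqrt d\,T'$.
Set
\begin{equation*}
J\coloneqq\big\lceil(\log T)^{1/(2d)}\big\rceil,\qquad R\coloneqq J\delta,\qquad \rho\coloneqq R\,\lceil\log^3T\rceil .
\end{equation*}
For large $T$ we have $\log^3T\le\rho\le\log^4T$.
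Below, Lemma~\ref{lem:lookup} is always applied on $[0,T']^d$.

\medskip
\textit{Step 2.}
On each cube $\vv+[0,\rho)^d$ with $\vv\in\rho\Z^d$, put $f_0\coloneqq\delta\lfloor f(\vv)/\delta\rfloor$.
With $A\coloneqq\lceil\sqrt d\,T'/\delta\rceil$, the function $f_0/\delta+A$ takes values in $\{0,\dots,2A\}$.
Its binary expansion gives
\begin{equation*}
f_0=-A\delta+\sum_{i\ge0:\;2^i\le2A}f_{0,i},
\end{equation*}
where $f_{0,i}$ takes the values $0$ and $2^i\delta$ and is constant on these cubes.

Thus $f_{0,i}$ is a mosaic whose blocks are single cells of side $\rho$, with $M=2$ and $V=2^i$.
Apply Lemma~\ref{lem:lookup} with $a=\lceil\sqrt{T'/\rho}\,\rceil$ and the one-slot code $E(1)=(1,0)$, $E(2)=(0,1)$, $\theta_1=1$.
Since $d\geq2$, the quantities $b$, $a^d$ and $\nu$ are all $O((T/\rho)^{d/2})$.
Place the resulting $O(\log T)$ networks side by side and add their outputs.
By \eqref{eq:range} and $T=o(N)$, this computes $f_0$ with
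\begin{align*}
O\big((T/\rho)^{d/2}\log T+T\big)&=o(N)&&\text{neurons},\\
O\big((T/\rho)^d\log T+T(T/\rho)^{d/2}\big)=O(T^d/\log^3T)&=o(W)&&\text{synapses}.
\end{align*}

\medskip
\textit{Step 3.}
From now on cells have side $\delta$ and blocks have side $R$.
Take an optimal cover of $\F_R$ by unit balls; its centres are bounded by $\sqrt dR+1$.
For each centre $\phi$ and each integer $k$ with $|k|\le\sqrt d\rho/\delta+2$, put in the dictionary the function that equals
\begin{equation*}
k\delta+\delta\lfloor\phi(\mathbf y)/\delta\rfloor
\end{equation*}
on the cell with lower corner $\mathbf y$.
We can take $V=O(\rho)$.
Since $R^d$ has order $\sqrt{\log T}$, Lemma~\ref{lem:entropy} shows that the length $M$ of the dictionary satisfies
\begin{equation}\label{eq:M}
\log M=\Ent(R)+O(\log\log T)\sim hR^d .
\end{equation}

On a block $\vv+[0,R)^d$ the function $f_0$ is constant, because $\rho$ is a multiple of $R$.
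Moreover $|f(\vv)-f_0(\vv)|\le\sqrt d\rho+\delta$.
For this block choose $k\coloneqq\lfloor(f(\vv)-f_0(\vv))/\delta\rfloor$ and a centre $\phi$ within distance $1$ of $f(\vv+\cdot)-f(\vv)$.
This defines a mosaic $f_1$.
Moving a point to the corner of its cell changes $f$ by at most $\sqrt d\,\delta$, and each of the two roundings costs at most $\delta$.
Hence
\begin{equation*}
\|f-f_0-f_1\|_\infty\le1+(\sqrt d+2)\delta<\xi .
\end{equation*}

\medskip
\textit{Step 4.}
Take the code of Lemma~\ref{lem:code} for these $M$ and $p$, and apply Lemma~\ref{lem:lookup} to $f_1$ with
\begin{equation*}
a\coloneqq\Big\lfloor\Big(\frac{\alpha N}{2m}\Big)^{1/d}\Big\rfloor .
\end{equation*}
By \eqref{eq:range}, $m\le NT^{-\beta+o(1)}$.
So $a\to\infty$, and we have both $ma^d\le\alpha N/2$ and $ma^d\sim\alpha N/2$.
Also $a\kappa R\le T^{1-\beta/d+o(1)}=o(T)$.
Using \eqref{eq:M}, Lemma~\ref{lem:code} and \eqref{eq:tight} in turn, we get
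\begin{equation*}
b\sim\frac{\xi^dT^d}{a^d\kappa R^d}\sim\frac{\xi^dhT^d}{a^d\kappa\log M}\le(1+o(1))\frac{\xi^dhT^d}{ma^d\psi(p)}\sim\frac{\xi^d}{\alpha(1+\eta)}\cdot\frac N2 .
\end{equation*}
By \eqref{eq:slack}, $b\le\alpha N/2$ for large $T$.
The main terms of \eqref{eq:neurons} and \eqref{eq:synapses} therefore satisfy
\begin{equation*}
b+ma^d\le\alpha N,\qquad sba^d\le p\,b\,ma^d\le\alpha^2p\,\frac{N^2}{4}=\alpha^2W .
\end{equation*}
For the remainders, recall that $\kappa,J,V\le T^{o(1)}$, $D\le mT^{o(1)}$ and $\nu+a=O(T)=o(N)$.
The remainder in \eqref{eq:neurons} is at most $O(T)+mT^{o(1)}=o(N)$.
The remainder in \eqref{eq:synapses} is at most $NT^{o(1)}$, which is $o(W)$ by \eqref{eq:range}.

Place this network beside that of Step 2 and add the outputs.
We obtain a five-layer QNN that computes $f_0+f_1$ with at most $(\alpha+o(1))N$ neurons and $(\alpha^2+o(1))W$ synapses, so it respects the budget for large $T$.
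The dictionaries and the codes do not depend on $f$.
The last assertion of the theorem thus follows from Lemma~\ref{lem:lookup}.
\end{proof}

\section{Deeper QNNs cannot be smaller}\label{sec:lower}

The biases and the output weights are arbitrary real numbers, so networks cannot be counted directly.
We count instead the linear spaces that their last hidden layers span on a finite set.

\begin{lem}\label{lem:count}
Fix $\delta\in(0,1)$.
Let $T\ge2$, and let $(N,W)$ be a sufficient budget with $1\le N\le W$.
Then
\begin{equation}\label{eq:count1}
\Ent\Big(\frac{T}{1+2\delta}\Big)\le C(N,W)+O(N\log T).
\end{equation}
If $W\le T^d$, then also
\begin{equation}\label{eq:count2}
\Ent\Big(\frac{T}{1+2\delta}\Big)\le dW\log T+O(W+\log T).
\end{equation}
\end{lem}
\begin{proof}
Choose $G\subset[0,T]^d$ with $|G|=O(T^d)$ such that every point of the cube is within $\delta$ of $G$.
Given a network $\Phi$ within the budget, let $k_0\le N$ be the number of its non-zero output weights.
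Let $U\subseteq\R^G$ be spanned by the constants and by the restrictions to $G$ of the corresponding $k_0$ neurons.

If $f\in\F_T$ and $\|\Phi-f\|_\infty<1$, then $\Phi|_G$ lies in the ball of radius $\sqrt d\,T+1$ of $(U,\|\cdot\|_\infty)$.
By the volume bound, this ball has a $\delta$-net with at most $(c_1T)^{k_0+1}$ points, where $c_1=c_1(d,\delta)\geq1$.
Extend each point of the net to the cube by a fixed nearest-point map onto $G$.
One of these extensions is within $1+2\delta$ of $f$.
So $\Ent(T/(1+2\delta))$ is at most the logarithm of the total number of net points, over all possible $U$.

There are at most $2^N$ choices for the depth and the widths together, and at most $2^N$ for the set of neurons connected to the output.
Suppose that the weights of a neuron and the restrictions to $G$ of the preceding layer are known.
The restriction of the neuron is then the characteristic function of a strict or non-strict superlevel set of a known function on $G$.
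If that function takes $n$ values, there are at most $n+1$ possibilities, and always $n\le|G|$.

To prove \eqref{eq:count1}, note that $\W^1$ has at most $K^{dN}$ values.
The number of entries of $\W^2,\dots,\W^{L-1}$ is
\begin{equation*}
\sum_{\ell=2}^{L-1}n_{\ell-1}n_\ell\le\Big(\sum_{\substack{1\le\ell<L\\ \ell\text{ odd}}}n_\ell\Big)\Big(\sum_{\substack{1\le\ell<L\\ \ell\text{ even}}}n_\ell\Big)\le\frac{N^2}4 ,
\end{equation*}
so these matrices have at most $e^{C(N,W)}$ values.
The total number of net points is at most
\begin{equation*}
4^NK^{dN}e^{C(N,W)}(|G|+1)^N(c_1T)^{N+1}.
\end{equation*}

To prove \eqref{eq:count2}, we also fix the number of incoming synapses of each neuron, in at most $2^{N+W}$ ways.
We then go through the neurons in order and count their possible restrictions to $G$.
A neuron without incoming synapses has two.
Any other neuron of the first layer has at most $K^d(|G|+1)=O(T^d)$.
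A later neuron with $k\ge1$ incoming synapses has at most $(KN)^k(2^k+1)\le(3KT^d)^k$, since its inputs are binary and $N\le T^d$.
Each output synapse contributes a factor $c_1T$ to the size of the net.
Thus every synapse costs a factor of at most $c_2T^d$, for a constant $c_2$.
The total is at most $e^{O(W)}\,c_1T\,(c_2T^d)^W$.
\end{proof}

\begin{thm}[No approximation below capacity]\label{th:lower}
Let $T=\Lambda S/\eps\to\infty$, and let $1\le N\le W$ depend on $T$ in such a way that
\begin{equation*}
\limsup\frac{C(N,W)}{T^d}<h_d .
\end{equation*}
Then, for all large $T$, some $f\in\Lip_\Lambda([0,S]^d)$ satisfies $\|\Phi-f\|_\infty\ge\eps$ for every QNN $\Phi$, of any depth, with at most $N$ neurons and at most $W$ synapses.
\end{thm}
\begin{proof}
Choose $h'<h_d$ with $C(N,W)\le h'T^d$ for large $T$, and $\delta\in(0,1)$ with $h_d(1+2\delta)^{-d}>h'$.
Suppose that the budget is sufficient for arbitrarily large $T$.
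We show that $\Ent(T/(1+2\delta))\le(h'+o(1))T^d$ for these $T$, which contradicts Lemma~\ref{lem:entropy}.

If $N\le T^d/\log^2T$, this follows from \eqref{eq:count1}.
Otherwise \eqref{eq:Cbounds} gives $C(N,T^d)>h'T^d$ for large $T$, so $W\le T^d$.
Then \eqref{eq:Cbounds} gives
\begin{equation*}
h'T^d\ge C(N,W)\ge W\log\frac{T^d}{4\log^4T}=(1-o(1))\,dW\log T,
\end{equation*}
and the claim follows from \eqref{eq:count2}.
\end{proof}

Let $N^*(T)$ be the least sufficient number of neurons when the synapses are unrestricted.
Let $W^*(T)$ be the least sufficient number of synapses when the neurons are unrestricted.

\begin{cor}[Optimal size of QNNs]\label{cor:main}
As $T=\Lambda S/\eps\to\infty$,
\begin{equation*}
N^*(T)\sim2\sqrt{\frac{h_d}{\log K}}\;T^{d/2}\quad(d\ge3),\qquad\qquad W^*(T)\sim\frac{h_d\,T^d}{d\log T}\quad(d\ge2).
\end{equation*}
If $d\ge2$ and at most $T^\gamma$ neurons are allowed, where $d/2<\gamma<d$, the least sufficient number of synapses is asymptotic to $h_dT^d/((2\gamma-d)\log T)$.
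All three asymptotics are attained with five layers.
\end{cor}
\begin{proof}
For large $N$, a network with $N$ neurons has at most $N^2/4+(d+1)N\le N^2$ synapses, and $C(N,N^2)=\frac14N^2\log K$.
A network with $W$ synapses needs at most $W$ neurons, and $C(W,W)\sim W\log W$ by \eqref{eq:Cbounds}.
If $W$ has order $T^d/\log T$, then $C(T^\gamma,W)\sim(2\gamma-d)W\log T$, again by \eqref{eq:Cbounds}.
In each case, apply Theorems~\ref{th:upper} and~\ref{th:lower} to the stated quantity multiplied by $1+\eta$ and by $1-\eta$, for arbitrarily small $\eta>0$.
\end{proof}

\begin{rmk}
Enlarging the weight alphabet reduces the number of neurons in proportion to $(\log K)^{-1/2}$, and has no first-order effect on $W^*$.
Giving the activations more levels does not reduce the number of neurons to first order.
Indeed, \eqref{eq:count1} remains true for non-decreasing stair activations with arbitrary thresholds and values in a fixed finite set: the factor $|G|+1$ is only replaced by a fixed power of itself.
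\end{rmk}

\begin{rmk}\label{rmk:three}
Three-layer ternary networks, as used in \cite{LS}, need at least a constant times $T^{d-1}/\log T$ neurons, which for $d\ge3$ is of larger order than $N^*(T)$.
To see this, let $G\coloneqq4\Z^d\cap[0,T]^d$.
Every map $G\to\{-2,2\}$ extends to a $1$-Lipschitz function.
A ternary linear form takes $O(T)$ values on $G$, so first-layer neurons have only $O(T)$ different restrictions to $G$.
A second-layer neuron is determined on $G$ by the total weight, an integer in $[-N,N]$, that it gives to each of these restrictions, and by a superlevel set.
Hence there are $\exp(O(NT\log 2N))$ spaces $U$ as in Lemma~\ref{lem:count}.
The ball of radius $3$ in $U$ has a $1$-net with at most $7^{N+1}$ points, and each of them is at distance less than $2$ from at most one map $G\to\{-2,2\}$.
Therefore $T^d=O(NT\log2N)$, which gives the claim.
\end{rmk}

\section{Estimating the constant in high dimension}\label{sec:dimension}

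To compare Corollary~\ref{cor:main} with \eqref{eq:source} as $d$ grows, we need the size of $h_d$.
The standard comparison between covers and packings changes the radius by a factor $2$, which changes the entropy by a factor $2^d$.
We avoid this loss with the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}.
Covering bounds without loss of scale for general real-valued classes were obtained in \cite{AMMSW}.
The next lemma is essentially from \cite{AHHM}; we give the proof because we need the dependence on the ratio $n/P$.

A family of partially defined sign functions on a set $\Omega$ \textbf{shatters} a subset if every sign pattern on that subset is the restriction of a member of the family.

\begin{lem}\label{lem:disamb}
Let $n\ge P\ge1$ be integers and $|\Omega|\le n$.
Let $\mathcal C$ be a non-empty family of partial sign functions on $\Omega$ that shatters no set with more than $P$ elements.
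Then some family of at most $\exp(2P\log^2(en/P))$ everywhere defined sign functions contains an extension of each member of $\mathcal C$.
\end{lem}
\begin{proof}
For $\mathcal A\subseteq\mathcal C$, let $\sh(\mathcal A)$ be the number of sets that $\mathcal A$ shatters.
Then $\sh(\mathcal C)\le(en/P)^P$, and $\sh(\mathcal A)\ge1$ if $\mathcal A\ne\emptyset$.
Let $\mathcal A_\omega^\pm$ consist of the members of $\mathcal A$ with sign $\pm$ at $\omega$.
A set shattered by one of these two subfamilies does not contain $\omega$.
If it is shattered by both, its union with $\{\omega\}$ is shattered by $\mathcal A$.
Hence $\sh(\mathcal A)\ge\sh(\mathcal A_\omega^+)+\sh(\mathcal A_\omega^-)$.

Given $\phi\in\mathcal C$, go through $\Omega$ in a fixed order, starting with $\mathcal A=\mathcal C$.
At $\omega$, guess the sign for which $\sh(\mathcal A_\omega^\pm)$ is larger, choosing $+$ in a tie.
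If $\phi(\omega)$ is defined and opposite to the guess, output $\phi(\omega)$ and replace $\mathcal A$ by $\mathcal A_\omega^{\phi(\omega)}$.
Otherwise output the guess and keep $\mathcal A$.
The output extends $\phi$, and it is determined by the set of places where a replacement occurs.
Each replacement at least halves $\sh(\mathcal A)$, and $\phi$ stays in $\mathcal A$.
So there are at most $k\coloneqq P\log_2(en/P)$ replacements.
Since $k\ge P$, the number of outputs is at most
\begin{equation*}
\sum_{i\le k}\binom ni\le\Big(\frac nP\Big)^k\Big(1+\frac Pn\Big)^n\le\Big(\frac{en}P\Big)^k\le\exp\big(2P\log^2(en/P)\big).\qedhere
\end{equation*}
\end{proof}

\begin{thm}[Entropy and sphere packing]\label{th:packing}
There is an absolute constant $c_0$ such that, for every $d\ge1$,
\begin{equation*}
\Delta_d\log2\le h_d\le c_0\,(d\log2d)^2\,\Delta_d .
\end{equation*}
\end{thm}
\begin{proof}
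The first inequality is in Lemma~\ref{lem:entropy}.
For the second, write $P=P(T)$, and let $Z\ni0$ be a maximal subset of $[0,T]^d$ with mutual distances at least $2$.
The open balls of radius $2$ around $Z$ cover the cube.
As the cube is connected, so is the graph joining the points of $Z$ at distance less than $4$.
Along a spanning tree we see that $(\lfloor f(\mathbf z)\rfloor)_{\mathbf z\in Z}$ takes at most $9^P$ values for $f\in\F_T$.
Fix one value, and let $\F'\subseteq\F_T$ be the corresponding class.

Let $G$ be a maximal subset of the cube with mutual distances at least $1/d$.
Comparing volumes around each point of $Z$ gives $|G|\le P(1+4d)^d$.
For each $\x\in G$ there is an integer $k_\x$ such that $k_\x-2<f(\x)<k_\x+3$ for all $f\in\F'$.
Put
\begin{equation*}
\Omega\coloneqq\big\{(\x,t):\x\in G,\ t\in\tfrac1d\Z\cap[k_\x-3,k_\x+4]\big\},\qquad |\Omega|\le n\coloneqq P(7d+1)(1+4d)^d .
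\end{equation*}
To $f\in\F'$ attach the partial sign function that is $+$ at $(\x,t)$ if $f(\x)\ge t+1$, and $-$ if $f(\x)\le t-1$.
If two distinct elements $(\x,t)$ and $(\x',t')$ form a shattered set, the two mixed sign patterns give
\begin{equation*}
|\x-\x'|\ge t-t'+2\qquad\text{and}\qquad|\x-\x'|\ge t'-t+2 .
\end{equation*}
So $|\x-\x'|\ge2$, and shattered sets have at most $P$ elements.

Any extension of the sign function of $f$ is $+$ at $(\x,k_\x-3)$ and $-$ at $(\x,k_\x+4)$.
If $t_\x$ is the least $t$ for which it is $-$ at $(\x,t)$, then $t_\x-1/d-1<f(\x)<t_\x+1$.
The extension therefore determines $f$ within $1+1/d$ on $G$, and within $1+2/d$ on the cube.
By Lemma~\ref{lem:disamb},
\begin{equation*}
\Ent\Big(\frac T{1+2/d}\Big)\le P(T)\Big(\log9+2\log^2\big(e(7d+1)(1+4d)^d\big)\Big).
\end{equation*}
Divide by $T^d$, let $T\to\infty$, and use $(1+2/d)^d\le e^2$.
\end{proof}

\begin{rmk}
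For fixed $Q$ and $d\ge3$, the constant $\lim N^*(T)/T^{d/2}$ thus equals $\sqrt{\Delta_d}$ up to a factor $O(d\log d)$.
Let $\omega_d$ be the volume of the unit ball, so that $\omega_d^{-1/d}\sim\sqrt{d/(2\pi e)}$ as $d\to\infty$.
The packing density $\omega_d\Delta_d$ is at least $2^{-d}$, and at most $2^{-(0.599+o(1))d}$ by \cite{KL}.
Hence, for each sufficiently large $d$,
\begin{equation*}
N^*(T)\sim\big(\gamma_d\sqrt d\;T\big)^{d/2}\qquad\text{with}\qquad0.12<\gamma_d<0.16 .
\end{equation*}
This is smaller than the square root of \eqref{eq:source} by a factor exponential in $d$.
\end{rmk}

\section{Conclusions}

The size bound \eqref{eq:source} for the uniform approximation of Lipschitz functions by QNNs has been replaced by an asymptotic equality.
\begin{enumerate}
\item Theorem~\ref{th:upper} shows that five layers suffice once the capacity of the budget exceeds the metric entropy by any fixed proportion (with $N/T\to\infty$ if $d=2$).
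The output weights can be quantized as well.
\item Theorem~\ref{th:lower} shows that more depth, real biases and real output weights do not lower this threshold.
Corollary~\ref{cor:main} gives the resulting optimal numbers of neurons and synapses, with their leading constants.
\item Theorem~\ref{th:packing} shows that finding the dependence of these constants on the dimension is equivalent, up to polynomial factors, to the sphere packing problem.
\end{enumerate}
The size estimates are asymptotic in $T$ for fixed $d$ and $Q$, and we have no closed formula for $h_d$ when $d\ge2$.
We do not know whether four layers attain the same constants.
We also leave open the leading constant of $N^*(T)$ for $d=2$, where the first layer is no longer negligible.

\end{document}
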